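\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite, amsmath, amsfonts, amssymb}
\newtheorem{definition}{{Definition}}
\newtheorem{theorem}{{Theorem}}
\newtheorem{lemma}{{Lemma}}
\newtheorem{example}{{Example}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ms}{ms}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\bplus}{\boxplus}

\begin{document}

\title{Slepian-Wolf Code Design for\\ Mismatched Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Slepian-Wolf coding of a memoryless binary source with
finite-alphabet side information, when the decoder runs standard
belief propagation from a fixed, arbitrary table of finite
log-likelihood ratios. The minimum rate over all parity-check
matrices, measured by rank, is shown to be one minus the capacity of
an explicit symmetric channel. If the table entries have distinct
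nonzero magnitudes, this is exactly $H(X|Y)$, however wrong the table
is. For such a table, one sequence of bounded-weight matrices of rate
at most $R$ has exponentially small block error probability on any
prescribed compact set of strictly positive sources with $H(X|Y)<R$.
The construction assumes exact arithmetic and has very large
constants. It uses dependent rows and short cycles, and we prove that
for some sources both are necessary. For those sources the minimum
rate is out of the reach of density evolution.
\end{abstract}

\section{Introduction}\label{intro}

Suppose that a binary source $X$ is to be recovered from a syndrome
and side information $Y$. The pair $(X,Y)$ is memoryless with
distribution $P(x,y)$, and $Y$ takes finitely many values. Chen, He
and Jagmohan \cite{CHJ06} showed that, under density evolution, this
problem corresponds to coding for a binary-input output-symmetric
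(BIOS) channel. They also gave a density evolution formula for a
decoder that takes its initial messages from a wrong distribution
$P_{es}$, and they observed that such a decoder may still succeed at a
higher rate. We ask how much of this rate loss is unavoidable. In
other words, if the belief-propagation decoder and its wrong model are
fixed, how far can the choice of the parity-check matrix compensate
for them?

The theory of mismatched decoding \cite{MKLS94,SGSM20}, including its
Slepian-Wolf counterpart \cite{CHJ09}, is mainly concerned with a
decoder that maximizes the wrong metric. For that decoder a wrong
model can make linear compression impossible. For belief propagation,
spatially coupled ensembles achieve capacity on all BIOS channels
\cite{KRU13}, and so do uncoupled ensembles by a recent theorem of
Mergen (see \cite{KU26}). In both results the decoder is given the
true log-likelihood ratios. Fixed initial messages have been studied
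for the binary symmetric channel \cite{HFI12}, and experimentally for
quantum codes with redundant checks \cite{CBL26}. Linear codes that
need no knowledge of the source exist \cite{Csiszar82}, even with
linear-time decoding for a binary source \cite{CME05}, but their
decoders are designed for that purpose. To our knowledge, the optimal
rate of belief propagation itself under a general mismatch has not
been determined.

We determine this rate when the matrix may have dependent rows. The
decoder loses only what its table hides by having a zero entry or two
entries of equal magnitude. The reason is that redundant checks, which
cost no rate, can make the first iterations carry out a decoding rule
chosen by the code designer. This idea goes back to Rudolph and
Robbins \cite{RR72}, who realized decoding rules as weighted
majorities of parity checks; see also \cite{HR76}. In our setting the
update rule and the schedule cannot be modified, all weights must be
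positive, and every node of the graph is a source bit with its own
random initial message. Most of the work lies in overcoming these
restrictions.

Section \ref{review} recalls the decoder. Section \ref{main} states
the main results and proves the converse. The codes are constructed in
Section \ref{construction}. Section \ref{limitation} shows that
independent rows or tree-like graphs can force a strictly larger rate,
and Section \ref{conclusion} concludes.

\section{Review of Mismatched Belief Propagation}\label{review}

Let $0<P_{es}(x|y)<1$ for all $x,y$, and put
\[
\ell(y)=\ln\frac{P_{es}(0|y)}{P_{es}(1|y)},\qquad a=\max_y|\ell(y)|.
\]
We call $\ell$ the \emph{table}. Let $H$ be a binary matrix with $n$
columns. Its rows may be dependent, repeated, or of weight one. The
syndrome $\mathbf{s}=H\mathbf{x}$ is determined by $\rank H$ of its
bits, and only these are sent. Thus the rate is $(\rank H)/n$. We
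identify a row, or check, with its support. Entropies are in bits, and
$H_b$ is the binary entropy function.

Write $\bplus_j m_j=2\artanh\prod_j\tanh(m_j/2)$, with the value
$+\infty$ for an empty set of arguments. The decoder of \cite{CHJ06}
starts from $m^{(0)}_{vc}=\ell(y_v)$ and computes, in iteration
$l\geq1$,
\begin{align*}
m^{(l)}_{cv}&=(-1)^{s_c}\bplus_{v'\in c\setminus\{v\}}m^{(l-1)}_{v'c},\\
m^{(l)}_{vc}&=\ell(y_v)+\sum_{c'\ni v,\ c'\neq c}m^{(l)}_{c'v}.
\end{align*}
The \emph{belief} of $v$ is $\ell(y_v)+\sum_{c\ni v}m^{(l)}_{cv}$. Its
sign decides $x_v$, and ties are broken by a fair coin.

Multiply all messages to and from $v$ by $(-1)^{x_v}$. The resulting
messages obey the same equations with $\mathbf{s}=\mathbf{0}$, and with
$\ell(y_v)$ replaced by independent copies $\Lambda_v$ of
\begin{equation}
\Lambda=(-1)^X\ell(Y).\label{gauge}
\end{equation}
The distribution of $\Lambda$ is $\langle P^{(0)}_{es}\rangle$ in the
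notation of \cite{CHJ06}. We use this normalization throughout, so a
positive belief means a correct decision. By induction no message
equals $-\infty$, and hence all sums are well defined.

An argument $+\infty$ can be deleted from $\bplus$. With $\sgn0=0$,
let $\ms(m_1,\ldots,m_d)=\min_j|m_j|\prod_j\sgn m_j$. We shall use the
standard estimates
\begin{equation}
\Big|\bplus_{j\le d} m_j\Big|\leq\min_j|m_j|,\quad
\Big|\bplus_{j\le d} m_j-\ms(\mathbf{m})\Big|\leq\ln d,\label{minsum}
\end{equation}
valid when some $m_j$ is finite. The second one holds because
$e^{-(m\boxplus m')}\leq e^{-m}+e^{-m'}$ for $m,m'\geq0$.

\begin{definition}
A rate $R$ is achievable for $(P,\ell)$ if there are matrices $H_n$,
with $n\to\infty$, and iteration numbers $l_n$ such that
$\limsup(\rank H_n)/n\leq R$ and the average bit error probability
after $l_n$ iterations tends to zero.
\end{definition}

\section{Source-Channel Correspondence under Mismatch}\label{main}

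Associate with $(P,\ell)$ the BIOS channel that maps $x'\in\{0,1\}$ to
$(-1)^{x'}\Lambda$. Its capacity is $1-R^*(P)$, where
\begin{equation}
R^*(P)=H\big(\sgn\Lambda\,\big|\,|\Lambda|\big)+\Pr\{\Lambda=0\}.
\label{rstar}
\end{equation}

\begin{theorem}\label{limit}
For every $P$ and every table $\ell$, the infimum of the achievable
rates is $R^*(P)$. If the numbers $|\ell(y)|$ are distinct and
nonzero, it equals $H(X|Y)$.
\end{theorem}

The second sentence follows from the first. Under its hypothesis
$|\Lambda|$ determines $Y$, and given $Y$ the sign of $\Lambda$
determines $X$. The next theorem gives a stronger form of
achievability.

\begin{theorem}\label{universal}
Fix a table $\ell$, a rate $R\leq1$ and $\delta>0$. Let $\mathcal{P}$
be the set of sources with
\[
R^*(P)\leq R-\delta,\quad \Pr\{\Lambda<0\}\geq\delta,\quad
\Pr\{|\Lambda|=a\}\geq\delta.
\]
There are a constant $c_0>0$ and, for all large $n$, matrices $H_n$
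with $n$ columns, $\rank H_n\leq Rn$, and row and column weights
bounded independently of $n$, that have the following property. For
every $P\in\mathcal{P}$, with probability at least $1-e^{-c_0n}$, all
$n$ decisions are correct in every iteration $l\geq\log_2n$.
\end{theorem}

{\em Remark}: Suppose that the $|\ell(y)|$ are distinct and nonzero.
Then every compact set of strictly positive sources with $H(X|Y)<R$
lies in $\mathcal{P}$ for some $\delta$. So the set of sources decoded
by one code can nearly fill the Slepian-Wolf region, with a decoder
that is never told which source is present.

\begin{example}[Ignoring the prior]
Let $P(x=0)=p$, and let $Y$ be the output of a binary symmetric
channel with crossover probability $q\in(0,\frac12)$. The ML-version
of the decoder in \cite{CHJ06} has
$\ell(0)=-\ell(1)=\ln\frac{1-q}{q}$. Here $R^*=H_b(q)$ for every $p$.
Thus no matrix removes the rate loss noted in \cite[Example 2]{CHJ06}.
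However, after an arbitrarily small change of $\ell(0)$ the minimum
rate is $H(X|Y)$, for every $p$.
\end{example}

\begin{example}[A table with the wrong signs]
For the same source with $p=\frac12$, take $\ell(0)=-1$ and
$\ell(1)=1$. Then $\mathbb{E}\Lambda<0$. If $\rank H\leq Rn$ with
$R<1$, the kernel of $H$ contains a word of weight at least $(1-R)n$.
With probability tending to one, adding this word to $\mathbf{x}$
increases $\prod_vP_{es}(x_v|y_v)$. So block MAP decoding with
$P_{es}$ fails at every rate below one. Belief propagation with the
same $P_{es}$ succeeds at every rate above $H_b(q)=H(X|Y)$.
\end{example}

\begin{IEEEproof}[Proof of the converse in Theorem \ref{limit}]
Let the Slepian-Wolf decoder have bit error probability $p_b$. Send a
uniform word of $\ker H$ over the associated channel, and run belief
propagation on the outputs with $\mathbf{s}=\mathbf{0}$. After the
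normalization of Section \ref{review}, the inputs are again
independent copies of $\Lambda$. So the bit error probability is again
$p_b$. Fano's inequality gives $n-\rank H\leq n(1-R^*)+nH_b(p_b)$.
\end{IEEEproof}

\section{Code Construction}\label{construction}

We prove Theorem \ref{universal}. We may assume that $\mathcal{P}$ is
nonempty, so that $a>0$ and $\delta\leq1$. The code is a
concatenation. In iteration 1, an auxiliary node attached to each
short block summarizes that block by one real number. In iteration 2,
further checks read the correct signs from this number. Iteration 3
equalizes the magnitudes of the messages. An outer code then corrects
the few blocks that have failed.

The constants are chosen in the order
\[
J,\ \alpha,\ \epsilon,\ k,\ I,\ M,\ N,\ \Delta,\ B,
\]
and none of them depends on $P\in\mathcal{P}$ or on $n$.

\subsection{The Outer Graph}

The use of expansion here follows \cite{SS96,BM01}. We need the
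following standard property of random regular graphs
\cite[Ch.~8]{RU08}. For every $J\geq3$ there is $\alpha\in(0,1)$ such
that, for all large multiples $g$ of $J$, some simple bipartite graph
has $g$ left vertices of degree $J$ and $g/J$ right vertices of degree
$J^2$, and every set $V$ of at most $2\alpha g$ left vertices has at
least $(J-2)|V|$ neighbors.

We identify a right vertex $f$ with its set of neighbors. For a
function $\phi\geq0$ on the left vertices, let
$\|\phi\|=(g^{-1}\sum_w\phi(w)^8)^{1/8}$ and
\[
(T\phi)(w)=\frac1J\sum_{f\ni w}\ \max_{w'\in f\setminus\{w\}}\phi(w').
\]

\begin{lemma}\label{contraction}
If $J$ is a sufficiently large square, then
$\|T\phi\|\leq\|\phi\|/20$ whenever $\phi$ is supported on at most
$\alpha g$ vertices.
\end{lemma}

\begin{IEEEproof}
For $|W|\leq\alpha g$, let $W'$ be the set of $w$ such that at least
$\sqrt J$ of the $f\ni w$ meet $W\setminus\{w\}$. Take any
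$W''\subseteq W'$ with $|W''|\leq|W|$, and let $V=W\cup W''$. By
expansion, at most $4|V|\leq8|W|$ edges join $V$ to right vertices
having two or more neighbors in $V$. Each vertex of $W''$ has at least
$\sqrt J$ such edges, so $|W''|\leq8|W|/\sqrt J$. For $J>64$ it
follows that $|W'|\leq8|W|/\sqrt J$.

Among the $J$ maxima that define $(T\phi)(w)$, let $\phi_1(w)$ be the
largest and $\phi_2(w)$ the $\sqrt J$th largest. Then
$T\phi\leq\phi_2+\phi_1/\sqrt J$. Since $\{\phi_2>t\}=\{\phi>t\}'$ for
$t\geq0$, we have $\|\phi_2\|^8\leq8J^{-1/2}\|\phi\|^8$. Each vertex
shares a neighbor with fewer than $J^3$ others, so
$\|\phi_1\|^8\leq J^3\|\phi\|^8$. Hence
$\|T\phi\|\leq((8J^{-1/2})^{1/8}+J^{-1/8})\|\phi\|$.
\end{IEEEproof}

Fix such a $J\geq8/\delta$ and its $\alpha$. Fix $\epsilon>0$ with
\begin{equation}
3\epsilon J^3\leq\alpha(\delta/32)^8.\label{eps}
\end{equation}

\subsection{The Inner Code}

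Let $A$ be the set of the numbers $\pm\ell(y)$. For $\omega\in A^k$,
let $E(\omega)=\{j:\omega_j=0\}$. For a nonzero $h\in\mathbb{F}_2^k$,
let $o_h(\omega)=\bplus_{j\in h}\omega_j$. The next lemma adapts the
random coding argument of \cite{Csiszar82} to these quantities.

\begin{lemma}\label{inner}
For every $\epsilon\in(0,1)$ and all large $k$, there are a set
$\Omega\subseteq A^k$ and a subspace
$\mathcal{D}\subseteq\mathbb{F}_2^k$, of dimension at most
$(R-\delta/2)k$ and with no word of weight one, such that:
\begin{enumerate}
\item $\Pr\{(\Lambda_1,\ldots,\Lambda_k)\in\Omega\}\geq1-\epsilon$
whenever $R^*(P)\leq R-\delta$.
\item For $\omega\in\Omega$ and all $i,j$, the words of $\mathcal{D}$
take all possible values on $E(\omega)\cup\{i,j\}$.
\item The vectors
$o(\omega)=(o_h(\omega))_{h\in\mathcal{D}\setminus\{0\}}$,
$\omega\in\Omega$, are nonzero, and no two of them are equal or
opposite.
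\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $R_1=R-3\delta/4$ and $r=\lfloor(R-\delta/2)k\rfloor$. Let
$\mathcal{T}$ consist of those $\omega$ whose empirical distribution
gives a value at most $R_1$ in (\ref{rstar}). The right side of
(\ref{rstar}) is uniformly continuous in the distribution of
$\Lambda$. So the probability of $\mathcal{T}$ tends to one, uniformly
over the sources in 1).

Let $\omega\in\mathcal{T}$ and $E=E(\omega)$. Then $|E|\leq R_1k$. By
counting types, at most $(k+1)^{|A|}2^{R_1k-|E|}$ vectors in
$\mathcal{T}$ have the same coordinatewise magnitudes as $\omega$.

Let $\mathcal{D}$ be the row space of a uniformly random $r\times k$
matrix $F$. Call $\omega$ \emph{bad} in either of two cases.
\begin{itemize}
\item For some $i,j$, the columns of $F$ indexed by $E\cup\{i,j\}$ are
dependent.
\item Some other $\omega'\in\mathcal{T}$ has the same magnitudes as
$\omega$, and $F\mathbf{e}$ is in the span of the columns indexed by
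$E$. Here $\mathbf{e}\neq\mathbf{0}$ indicates the positions where the
signs of $\omega$ and $\omega'$ differ.
\end{itemize}
The first case has probability at most $k^22^{|E|+2-r}$. Since
$\mathbf{e}$ vanishes on $E$, the vector $F\mathbf{e}$ is uniform and
independent of the columns in $E$. So the second case has probability
at most $(k+1)^{|A|}2^{R_1k-r}$. Both bounds are exponentially small
in $k$. So is the probability, at most $k2^{r-k}$, that $\mathcal{D}$
has a word of weight one.

There are polynomially many types. We can therefore choose $F$ so that
$\mathcal{D}$ has no word of weight one, and at most a fraction
$\epsilon/2$ of each type class in $\mathcal{T}$ is bad. Let $\Omega$
be the set of vectors in $\mathcal{T}$ that are not bad. Then 1) and
2) hold.

For 3), let $\mathcal{D}_E$ be the subspace of words that vanish on
$E$. For $h\neq0$, we have $o_h(\omega)\neq0$ exactly when
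$h\in\mathcal{D}_E$. By 2), the supports of these words cover the
complement of $E$, which has at least two elements for large $k$. Thus
$o(\omega)\neq0$, and $o(\omega')=\pm o(\omega)$ forces
$E(\omega')=E$.

Again by 2), the maps $h\mapsto(-1)^{h_j}$, $j\notin E$, are distinct
nontrivial characters of $\mathcal{D}_E$. So the functions
$h\mapsto h_j$, $j\notin E$, are linearly independent over
$\mathbb{R}$. For nonzero $h\in\mathcal{D}_E$,
\[
\ln|\tanh(o_h(\omega)/2)|=\sum_{j\notin E}h_j\ln|\tanh(\omega_j/2)|.
\]
Hence $\omega$ and $\omega'$ have the same magnitudes. Now the
character $(-1)^{h\cdot\mathbf{e}}$ is constant on
$\mathcal{D}_E\setminus\{0\}$. Since $\dim\mathcal{D}_E\geq2$, it is
trivial. This says that $F\mathbf{e}$ lies in the span of the columns
indexed by $E$. As $\omega$ is not bad, $\omega'=\omega$.
\end{IEEEproof}

Fix such a $k\geq8/\delta$. From now on $h$ ranges over
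$\mathcal{D}\setminus\{0\}$. For positive integers $\mu_h$, define
\[
\xi(\omega)=\sum_h\mu_ho_h(\omega),\quad
\zeta_i(\omega)=\sum_{h\ni i}\mu_h\bplus_{j\in h\setminus\{i\}}\omega_j.
\]
Choose the $\mu_h$ so that, for $\omega\in\Omega$, the numbers
$|\xi(\omega)|$ are distinct and nonzero and all $\zeta_i(\omega)$ are
nonzero. By 2) and 3) of Lemma \ref{inner}, this only requires
avoiding finitely many proper hyperplanes. Put
$\chi_i=\sgn\zeta_i(\omega)$ and $\chi_h=\prod_{j\in h}\chi_j$.

\begin{lemma}\label{interpolation}
There are positive rationals $\tau_t$ and integers $\beta_{h,t}$,
$1\leq t\leq|\Omega|$, such that for all $\omega\in\Omega$ and all
$i$, with $\xi=\xi(\omega)$,
\[
\Gamma_i(\omega)\triangleq\sum_{h\ni i}\sum_t\beta_{h,t}\,
\chi_i\chi_h\sgn(\xi)\min(|\xi|,a\tau_t)>0.
\]
\end{lemma}

\begin{IEEEproof}
By the character argument above, the $k$ functions $h\mapsto h_i$ on
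$\mathcal{D}$ are linearly independent over $\mathbb{R}$. So for each
$\omega\in\Omega$ there are reals $\gamma_h(\omega)$ with
$\sum_{h\ni i}\gamma_h(\omega)=\chi_i$ for all $i$.

For distinct positive $x_1,\ldots,x_{|\Omega|}$, the matrix
$(\min(x_s,x_t))_{s,t}$ is nonsingular. Take the $x_s$ to be the
numbers $|\xi(\omega)|$. The matrix $(\min(x_s,a\tau_t))_{s,t}$ is
then nonsingular if the rationals $\tau_t$ are close enough to
$x_t/a$. Hence there are real $\beta_{h,t}$ with
\[
\sum_t\beta_{h,t}\min(|\xi|,a\tau_t)=\chi_h\sgn(\xi)\gamma_h(\omega)
\]
for all $h$ and all $\omega\in\Omega$. They give $\Gamma_i(\omega)=1$.
Approximate them by rationals and clear the denominators.
\end{IEEEproof}

\subsection{The Parity-Check Matrix}

There is one \emph{module} for each left vertex of the outer graph. A
module contains $B$ \emph{blocks} of $k$ \emph{data nodes}. It also
contains the following \emph{auxiliary nodes}, which are source bits
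too:
\begin{itemize}
\item one node $u$ for each block;
\item nodes $\pi_j$, $\sigma_j$, $v_{t,j}$, $v'_{t,j}$ for
$1\leq j\leq I$ and $1\leq t\leq|\Omega|$, and one node $z$, all
shared by the blocks;
\item two sets $G_1,G_2$ of $K=\lceil\sqrt B\rceil$ nodes each.
\end{itemize}
The integers $M,N,\Delta$ are multiples of $J$, and every $M\tau_t$ is
an integer. Each module has the following checks. A word $h$ is placed
on the data nodes of a block, and $u$ is the node of that block.

\begin{itemize}
\item[(a)] For each block and each $h$: $M^2\mu_h$ copies of $h$, and
$M\mu_h$ copies of $h\cup\{u\}$.
\item[(b)] For all $j,t$: $M^2$ copies of $\{\pi_j,\sigma_j\}$, and
$M\tau_t$ copies of each of $\{\pi_j,v_{t,j}\}$ and
$\{\pi_j,v'_{t,j}\}$.
\item[(c)] For each block, each $h,t$ and each nonempty
$S\subseteq\{1,\ldots,I\}$: $N|\beta_{h,t}|$ copies of
\[
h\cup\{u\}\cup\{v_{t,j},v'_{t,j}\}_{j\in S}\cup
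\{\sigma_j\}_{j\in S'}\cup G_1.
\]
If $(-1)^{|S|+1}\beta_{h,t}>0$, this is done for $S'=\emptyset$ only.
Otherwise it is done for every nonempty $S'\subseteq\{1,\ldots,I\}$.
\item[(d)] For each $j$: the check $\{z,v_{1,j},v'_{1,j}\}\cup G_1$.
\item[(e)] The check $\{v\}$ for each $v\in G_1$.
\item[(f)] The check $G_1\cup\{v\}$ for each auxiliary node
$v\notin G_1\cup\{z\}$.
\item[(g)] The check $G_2\cup\{z\}$.
\end{itemize}

Let $d_i$ be the number of checks (a) and (c) at a data node in
position $i$ of its block. It is a positive multiple of $J$, and it
does not depend on $\Delta$ or $B$. The modules are joined by the
outer checks.

\begin{itemize}
\item[(h)] For each right vertex $f$, block index $b$ and position
$i$: $(\Delta-d_i)/J$ copies of one check. It contains node $i$ of
block $b$ from every module in $f$, and the set $G_2\cup\{z\}$ from one
designated module in $f$.
\end{itemize}

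Every data node now has degree $\Delta$. All rows lie in the span of
the unit vectors of the auxiliary nodes, the copies of $\mathcal{D}$,
and the data parts of the checks (h). For large $B$, the rank per
module is therefore at most
\[
kB\Big(R-\frac\delta2+\frac1J+\frac1k\Big)+O(\sqrt B)\leq
\Big(R-\frac\delta8\Big)kB.
\]
Given $n$, take the largest multiple $g$ of $J$ for which $g$ modules
fit. Give each of the boundedly many remaining bits a check of weight
one. For large $n$ the rank is at most $Rn$. All row and column
weights are bounded independently of $n$.

\subsection{The First Three Iterations}

{\em Timing.} Call the checks that contain $G_1$ or $G_2$
\emph{gated}. A node outside $G_1$ lies in at most $CB$ gated checks,
where $C$ does not depend on $B$. Suppose that the $K$ messages from
$G_1$, or from $G_2$, into a gated check have magnitude at most $a+1$.
Then the outputs of that check have magnitude at most
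\[
\vartheta=2\artanh\big(\tanh^{K-1}((a+1)/2)\big).
\]
The constant $B$ is chosen last, so large that $CB\vartheta\leq1$.

In iteration 1, the gated checks thus contribute at most $1$ in total
magnitude to any node outside $G_1$. The nodes of $G_2$ lie only in
gated checks, so their messages in iteration 1 have magnitude at most
$a+1$. Hence, in iteration 2, the checks (g) and (h) still contribute
at most $1$ to any node.

The nodes of $G_1$ receive $+\infty$ from (e) in every iteration. So
the other auxiliary nodes except $z$ receive $+\infty$ from (f) from
iteration 2 on, and $z$ receives $+\infty$ from (g) from iteration 3
on. As soon as a node receives $+\infty$, it sends $+\infty$ to all
its other checks, and it can be deleted from them. In particular, all
auxiliary nodes are decided correctly from iteration 3 on.

{\em Good blocks.} Write $\eta_j=\Lambda_{\pi_j}$ and
$\nu=\mathbb{E}|\Lambda|\geq\delta a$. Call a module \emph{good} if
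some $\eta_j$ is negative, some $|\eta_j|$ equals $a$, and
$|I^{-1}\sum_j|\eta_j|-\nu|\leq\nu/16$. Choose $I$ so that this has
probability at least $1-\epsilon$ for all $P\in\mathcal{P}$. Call a
block \emph{good} if its module is good and the vector $\omega$ of its
data inputs lies in $\Omega$.

{\em Iteration 1.} Every check other than (e) sends messages of
magnitude at most $a$. So, on each of their edges, the nodes send the
following messages:
\[
\begin{array}{ll}
\text{data node } i: & M^2\zeta_i(\omega)+O(M),\\
u: & M\xi(\omega)+O(1),\\
\sigma_j: & M^2\eta_j+O(1),\\
v_{t,j},\ v'_{t,j}: & M\tau_t\eta_j+O(1).
\end{array}
\]
Here and below, the error terms refer to $M\to\infty$. They are
uniform in the inputs and in $N,\Delta,B$.

{\em Iteration 2.} The nodes of $G_1$ have now dropped out. Consider a
good block. By (\ref{minsum}), a check (c) sends to $i\in h$ a message
which, divided by $M$, tends to
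\[
\chi_i\chi_h\sgn(\xi)\,
\min\Big(|\xi|,\tau_t\min_{j\in S}|\eta_j|\Big)
\prod_{j\in S'}\sgn\eta_j.
\]
Indeed, the other data nodes contribute only their signs, and the
signs of $v_{t,j}$ and $v'_{t,j}$ cancel. If $\eta_j=0$ for some
$j\in S\cup S'$, the limit is zero, in agreement with the formula.

Since some $\eta_j$ is negative,
\[
\sum_{S'\neq\emptyset}\ \prod_{j\in S'}\sgn\eta_j
=\prod_{j}(1+\sgn\eta_j)-1=-1.
\]
So for either sign in (c), the checks belonging to $(h,t,S)$ act
together with the signed weight $N(-1)^{|S|+1}\beta_{h,t}$. Since
$\max_j|\eta_j|=a$, inclusion-exclusion gives
\[
\sum_{S\neq\emptyset}(-1)^{|S|+1}\min_{j\in S}
\min(|\xi|,\tau_t|\eta_j|)=\min(|\xi|,a\tau_t).
\]
The checks (c) therefore deliver $NM(\Gamma_i(\omega)+o(1))$ in total
to node $i$.

In the same iteration, in any module, the checks (d) cause $z$ to send
\[
Z=M\tau_1\sum_j|\eta_j|+O(1)
\]
to each of its checks (h). Put $U=M\tau_1I\nu$. This number depends on
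$P$, but it lies between $M\tau_1I\delta a$ and $M\tau_1Ia$. Fix $M$
so large that, for all $P\in\mathcal{P}$:
\begin{itemize}
\item in good blocks, the total from (c) is at least
$NM\Gamma_i(\omega)/2$;
\item in all modules, $|Z|\leq2U/\delta$;
\item in good modules, $|Z-U|+2\ln J\leq U/8$.
\end{itemize}

Each check (a) or (c) has at least two data nodes. By (\ref{minsum}),
its messages to data nodes in iteration 2 are bounded independently of
$N$. The number of checks (a) does not depend on $N$ either. So we can
fix $N$ such that all data nodes of good blocks send at least
$2U/\delta$ on every edge in iteration 2. In all blocks, good or not,
the messages of the data nodes in iteration 2 are bounded
independently of $\Delta$ and $B$.

{\em Iteration 3.} The nodes of $G_2$ have now dropped out. Each check
(h) contains a node $z$, so it sends magnitude at most $2U/\delta$ to
its data nodes. If all its $J^2$ blocks are good, then by
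(\ref{minsum}) these messages are within $U/8$ of $U$. The checks (a)
and (c) contribute an amount that is bounded independently of $\Delta$
and $B$.

Fix a block index $b$. Call a module $w$ \emph{exceptional} if block
$b$ fails to be good in some module of some $f\ni w$. For $l\geq3$,
put $U_l=(\Delta-1)^{l-2}U$. Let $e_l(w)$ be the maximum of
$|m^{(l)}_{vc}/U_l-1|$ over all edges at the data nodes $v$ of block
$b$ in module $w$. The checks (h) make up all but $d_i$ of the
$\Delta$ checks at such a node. Hence, for large $\Delta$,
\begin{equation}
e_3(w)\leq\tfrac14+\phi_3(w),\quad
\phi_3(w)=\tfrac4\delta\,\mathbf{1}\{w\text{ exceptional}\}.
\label{start}
\end{equation}
Put $\kappa=a+\ln\max(k,J^2)$. Fix $\Delta$ so large that, in addition,
$d_i\leq(\Delta-1)/20$ for all $i$ and
$\sum_{l\geq3}\kappa/U_l\leq1/8$ for all $P\in\mathcal{P}$.

\subsection{The Remaining Iterations}

The blocks with index $b$ lie in different modules. So they are good
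independently, each with probability at least $1-2\epsilon$. By
Hoeffding's inequality, except with probability $Be^{-2\epsilon^2g}$,
for every $b$ at most $3\epsilon g$ of them are not good. Assume this
from now on. Then at most $3\epsilon J^3g$ modules are exceptional for
$b$. By (\ref{eps}), $\phi_3$ is supported on at most $\alpha g$
modules, and $\|\phi_3\|\leq\alpha^{1/8}/8$.

We construct numbers $\theta_l\leq\frac12$, with $\theta_3=\frac14$,
and functions $\phi_l\geq0$ supported on at most $\alpha g$ modules,
such that
\begin{equation}
e_l\leq\theta_l+\phi_l,\qquad\|\phi_l\|\leq2^{3-l}\|\phi_3\|.
\label{induction}
\end{equation}
The case $l=3$ is (\ref{start}). From iteration 4 on, all auxiliary
nodes have dropped out of the checks (a), (c) and (h). Each of these
checks then has between $2$ and $\max(k,J^2)$ nodes.

Suppose that some numbers are within $\theta+x$ of $1$, where
$0\leq\theta\leq\frac12$ and $x\geq0$. We claim that their $\ms$ value
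is within $\theta+5x$ of $1$. This is clear if $\theta+x\leq1$.
Otherwise $x>\frac12$, and the distance is at most
$2+\theta+x\leq\theta+5x$.

Apply this and (\ref{minsum}) to each check, with its inputs divided
by $U_l$. Apart from the term $\Lambda_v/U_{l+1}$, a normalized
variable message in iteration $l+1$ is the average of $\Delta-1$
normalized check messages. In this average, the checks inside the
block have total weight at most $1/20$. The copies of each outer check
have total weight at most $1/J$. Hence
\[
e_{l+1}\leq\theta_l+\kappa/U_l+\psi,\qquad
\psi=\tfrac14\phi_l+5T\phi_l.
\]
Lemma \ref{contraction} gives $\|\psi\|\leq\|\phi_l\|/2$. Set
\begin{gather*}
t_l=\alpha^{-1/8}\|\psi\|,\qquad \phi_{l+1}=\max(\psi-t_l,0),\\
\theta_{l+1}=\theta_l+\kappa/U_l+t_l.
\end{gather*}
By Markov's inequality, $\phi_{l+1}$ is supported on at most
$\alpha g$ modules. Also
$t_3+\cdots+t_l\leq\alpha^{-1/8}\|\phi_3\|\leq\frac18$, so
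$\theta_{l+1}\leq\frac14+\frac18+\frac18$. This proves
(\ref{induction}).

Finally, $\max_w\phi_l(w)\leq g^{1/8}\|\phi_l\|<\frac12$ for
$l\geq3+\frac18\log_2g$. In these iterations $e_l<1$, so all messages
from data nodes are positive. One iteration later, all beliefs are
positive, and they remain so. Since $g$ grows linearly in $n$, Theorem
\ref{universal} follows.\hfill$\blacksquare$

\subsection{Achievability in Theorem \ref{limit}}

If $R^*(P)=1$, take the identity matrix. Otherwise let
$R^*(P)<R\leq1$, and discard the symbols $y$ of probability zero, so
that $\Pr\{|\Lambda|=a\}>0$. If $\Pr\{\Lambda<0\}>0$, Theorem
\ref{universal} applies with a small $\delta$.

If $\Pr\{\Lambda<0\}=0$, take as rows the nonzero words of the space
$\mathcal{D}$ in Lemma \ref{inner}, with $k\to\infty$ and
$\epsilon\to0$. No message is negative. When the input lies in
$\Omega$, part 2) of the lemma gives every node a check whose other
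inputs are all positive. So all decisions are correct after one
iteration.\hfill$\blacksquare$

\section{A Limitation of Density Evolution}\label{limitation}

The matrices above have many dependent rows and many short cycles. We
now show that in general neither feature can be removed. Let
$q_x=1/(1+e^x)$, and let $d(\cdot\|\cdot)$ denote binary relative
entropy.

\begin{theorem}\label{loss}
Suppose that $\Pr\{\Lambda\leq-a'\}>0$ for some $a'>0$, and put
$R_0=d(q_{a+a'}\|q_a)>0$. Let the bit error probability of $H_n$ after
$l_n$ iterations tend to zero.
\begin{enumerate}
\item If all but $o(n)$ variable nodes have cycle-free neighborhoods
of depth $2l_n$, then $\rank H_n\geq(R_0-o(1))n$.
\item For any graph, $H_n$ has at least $(R_0-o(1))n$ rows.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Run a reference decoder in which every input equals $a$. By induction,
its messages are at least the magnitudes of the actual ones. Suppose
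that the reference belief of $v$ in iteration $l_n$ is below $a+a'$.
Then the actual messages entering $v$ sum to less than $a'$, and $v$
is decided wrongly whenever $\Lambda_v\leq-a'$. So all but $o(n)$
nodes have reference belief at least $a+a'$.

Let $Q$ be the i.i.d.\ $\mathrm{Ber}(q_a)$ distribution on
$\{0,1\}^n$, and let $Q'$ be $Q$ conditioned on
$\mathcal{C}=\ker H_n$. If $v$ has a cycle-free neighborhood, its
reference belief is the log-likelihood ratio of $x_v$ under $Q$
conditioned on the checks in that neighborhood.

Conditioning on more checks can only increase this ratio. To see this,
write $\varsigma_S=\prod_{j\in S}(-1)^{x_j}$. Conditioned on any set
of checks, $Q$ is a limit of ferromagnetic Ising measures. For such
measures, Griffiths' second inequality \cite{KS68} states that
$\mathbb{E}\varsigma_S\varsigma_{S'}\geq
\mathbb{E}\varsigma_S\,\mathbb{E}\varsigma_{S'}$ (see \cite{Macris07}
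for its use in coding). Adding a check $c$ changes
$\mathbb{E}\varsigma_v$ to
\[
\frac{\mathbb{E}\varsigma_v+\mathbb{E}\varsigma_v\varsigma_c}
{1+\mathbb{E}\varsigma_c}\geq\mathbb{E}\varsigma_v.
\]

In case 1) we thus have $Q'(x_v=1)\leq q_{a+a'}$ for all but $o(n)$
nodes. On the other hand,
\[
Q(\mathcal{C})=2^{-\rank H_n}\sum_{h\in\mathcal{C}^\perp}
(1-2q_a)^{|h|}\geq2^{-\rank H_n}.
\]
Since $Q$ is a product distribution,
\begin{align*}
\rank H_n&\geq-\log_2Q(\mathcal{C})=D(Q'\|Q)\\
&\geq\sum_vd\big(Q'(x_v=1)\,\|\,q_a\big)\geq(n-o(n))R_0.
\end{align*}

For 2), pass to a finite cover of the Tanner graph with girth greater
than $4l_n+2$. Every finite graph has finite covers of arbitrarily
large girth. The cover has the same reference beliefs and the same
ratio of rows to columns. Apply the preceding argument to the cover,
and bound its rank by its number of rows.
\end{IEEEproof}

{\em Remark}: A reference belief is at least as large as each
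reference message sent by the same node. So, for bounded degrees, the
proof also applies when errors are counted on the variable-to-check
messages. In particular, under the hypothesis on $\Lambda$ in Theorem
\ref{loss}, the mismatched density evolution of \cite{CHJ06} can reach
zero error only for degree distribution pairs of syndrome rate at
least $R_0$.

\begin{example}
Let $X$ be uniform and $Y=X\oplus\mathrm{Ber}(q)$ with $q>0$. Let the
decoder assume crossover probability $0.1$. Then $a=a'=\ln9$, and
$R_0=d(\frac1{82}\|\frac1{10})>0.095$ for every such $q$. At
$q=0.001$, Theorem \ref{limit} gives the minimum rate $H_b(q)<0.012$.
Tree-like graphs, and matrices with independent rows, need more than
eight times this rate. The ratio is unbounded as $q\to0$.
\end{example}

\section{Conclusion}\label{conclusion}

Under mismatched belief propagation, the minimum Slepian-Wolf rate over
all parity-check matrices is one minus the capacity of the BIOS channel
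defined by the initial message distribution. For a table with distinct
nonzero magnitudes there is no rate loss. A positive loss can remain if
the graph must be tree-like or the rows independent, and we have not
determined its exact value. Our codes are an existence result: their
weights are bounded but enormous, and the analysis allows messages of
unbounded size.

\end{document}
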